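\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\off}{off}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\title[Stability beyond the eigenvalue gap]{Stability of the Randomized Multivariate Matrix Pencil Method Beyond the Eigenvalue Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The multivariate matrix pencil method diagonalizes several $M\times M$ matrices through one random linear combination. If the joint eigenvalues are $q$-separated, the eigenvalue gaps of this combination can be as small as $q/M$. We show that, for complex coefficients, these gaps do not limit the stability of the method. Let the noise be independent of the coefficients and have Frobenius norm $\epsilon\lesssim q/\log^2M$ in the joint eigenbasis. With probability $0.99$, in exact arithmetic, the eigenbasis is recovered with error $O(\epsilon\sqrt{\log M}/q)$ and the joint eigenvalues with error $(1+o(1))\epsilon$. Both bounds are optimal for the method, and the noise level is optimal up to the factor $\log^2M$. Real coefficients can fail at $\epsilon\approx q/\sqrt M$. As an application, a windowed version of the method attains the minimax error rate for well-separated exponential sums in every fixed dimension, up to a noise level that is optimal within a factor $\log^2M$.
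\end{abstract}

\keywords{matrix pencil, simultaneous diagonalization, exponential sum, small denominators, super-resolution}
\subjclass[2020]{65F15, 65T40, 15A27, 68W20}
\maketitle

\section{Introduction}
Parameter identification in multivariate exponential sums, polynomial system solving, and tensor decomposition can all be reduced to the simultaneous diagonalization of matrices $S_1,\ldots,S_d\in\C^{M\times M}$ that need not be normal. A standard approach takes the eigenvectors of a single random combination $C_\mu=\sum_\ell\overline\mu_\ell S_\ell$, see \cite{CGT,LRA,Mo18,SUC}. Ehler, Kunis, Peter, and Richter \cite{EKPR} base their multivariate matrix pencil method on this step. They draw $\mu$ from the complex unit sphere and bound the eigenvalue gaps of $C_\mu$ in terms of the minimal separation $q$ of the joint eigenvalues $z_1,\ldots,z_M\in\C^d$. Their theory concerns exact data, which leaves the question of how much noise the method tolerates.

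The gaps suggest a discouraging answer. If the $z_j$ are orthonormal, the eigenvalues of $C_\mu$ are independent complex Gaussians up to a common factor, and the closest two have distance about $1/M$. An argument that compares the norm of the noise with the smallest gap therefore stops at noise of size $q/M$. Accordingly, the non-asymptotic guarantees in \cite{BCMV,GVX,HK15} assume noise that is polynomially small in $M$. For real symmetric matrices, He and Kressner \cite{HeKr} bound the residual without any separation assumption, at the price of a factor polynomial in $M$. The closest earlier work is that of He, Kressner, and Plestenjak \cite{HKP}, see also the survey \cite[Sec.~14.5]{EKN}. They treat non-normal matrices and complex $\mu$, and show that the error of a simple joint eigenvalue is governed by its condition number to first order in the noise. Their remainder term depends on $\mu$ and is not quantified.

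We prove that the method works up to noise of Frobenius norm $q/\log^2M$, times a constant, measured in the joint eigenbasis. Noise of size $q$ defeats every method. Apart from its size, the noise is arbitrary as long as it does not depend on $\mu$. In this range the error of the eigenbasis is amplified by $\sqrt{\log M}$, which no choice of $\mu$ can avoid in general, and the error of the joint eigenvalues is asymptotically not amplified at all. The constants do not depend on $d$. The corresponding statement for real $\mu$ is false.

For exponential sums, we combine this result with a window on the sampling matrices. We use moments of order $n$, nodes separated by a sufficiently large multiple of $1/n$, and relative noise $\sigma\lesssim1/\log^2M$. The pencil method then has total node error $O(\sigma/n)$, uniformly in $M$. This minimax rate is known for the Gradient-MUSIC method of Fannjiang and Li \cite{FL}, who note that basic questions on stability and optimality are open for multivariate methods of ESPRIT type.

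The proof uses a Newton iteration of the kind familiar from small denominator problems \cite{Po}, and reveals a Gaussian vector gradually, as in stochastic localization \cite{El}. What is new is the coupling of the two through a martingale that is invariant under the linear part of each Newton step.

Section \ref{sec:main} states the main theorem. Sections \ref{sec:pot} and \ref{sec:newton} contain its proof, and Section \ref{sec:sharp} gives the lower bounds. Exponential sums and microscopy are treated in Section \ref{sec:appl}.

\section{Simultaneous diagonalization of noisy matrices}

\subsection{Stability of one random linear combination}\label{sec:main}
We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\langle a,g\rangle=\sum_\ell a_\ell\overline g_\ell$. A tuple $B=(B_1,\ldots,B_d)$ of $M\times M$ matrices is regarded as one matrix with entries $B_{ij}\in\C^d$. Its diagonal and off-diagonal parts are $\diag B$ and $\off B$, and
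\begin{equation*}
\|B\|_F^2:=\sum_{i,j}\|B_{ij}\|^2,\qquad B(g):=\sum_{\ell=1}^d\overline g_\ell B_\ell=\big(\langle B_{ij},g\rangle\big)_{i,j}.
\end{equation*}
Ordinary matrices multiply tuples componentwise. The letter $C$ denotes absolute constants that may change from line to line.

Let $M\geq2$, let $z_1,\ldots,z_M\in\C^d$ have separation $q:=\min_{i\neq j}\|z_i-z_j\|>0$, and let $D$ be the diagonal tuple with entries $z_j$. We are given
\begin{equation}\label{eq:model}
S=W_0(D+E)W_0^{-1},\qquad \|E\|_F\leq\epsilon,
\end{equation}
where $\epsilon>0$, and the regular matrix $W_0$ and the noise $E$ are fixed and unknown. The matrices $S_\ell$ need not commute. A perturbation of Frobenius norm $\epsilon'$ in the original basis fits \eqref{eq:model} with $\epsilon=\|W_0\|\|W_0^{-1}\|\epsilon'$. Algorithm \ref{alg} is the diagonalization step of \cite{EKPR}.

\begin{algorithm}
\caption{Simultaneous diagonalization by one random combination}\label{alg}
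\begin{algorithmic}[1]
\State \textbf{input} $S=(S_1,\ldots,S_d)$.
\State Draw $\mu$ uniformly from the unit sphere of $\C^d$.
\State Compute a matrix $W$ of eigenvectors of $C_\mu:=S(\mu)$.
\State \textbf{return} $W$ and $\tilde z_j:=(W^{-1}SW)_{jj}\in\C^d$, $j=1,\ldots,M$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{th:main}
There are absolute constants $\gamma,C>0$ with the following property. Let $\delta\in(0,1]$ and $\Lambda:=\log(2M/\delta)$, and suppose that \eqref{eq:model} holds with
\begin{equation}\label{eq:small}
\epsilon\leq\gamma\,\frac{\sqrt\delta\,q}{\Lambda^2}.
\end{equation}
Then, with probability at least $1-\delta$, the matrix $C_\mu$ has $M$ distinct eigenvalues, and its eigenvectors can be ordered and scaled so that $W=W_0(\id+Y)$ with $\diag Y=0$ and
\begin{align}
q\|Y\|_F+\|W^{-1}SW-D\|_F&\leq C\sqrt{\frac\Lambda\delta}\;\epsilon,\label{eq:vec}\\
\sum_{j=1}^M\|\tilde z_j-z_j-E_{jj}\|&\leq C\,\frac{\Lambda}{\delta}\,\frac{\epsilon^2}{q}.\label{eq:val}
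\end{align}
\end{thm}

For fixed $\delta$, the inequalities \eqref{eq:small} and \eqref{eq:val} give
\begin{equation*}
\Big(\sum_{j=1}^M\|\tilde z_j-z_j\|^2\Big)^{1/2}\leq\Big(1+O\Big(\frac1{\log M}\Big)\Big)\epsilon .
\end{equation*}
Diagonal noise shows that the leading constant $1$ cannot be lowered.

\begin{example}
If $a_1,\ldots,a_M\in\R^M$ are orthonormal, the slices of the tensor $\sum_ja_j^{\otimes3}$ have the joint eigenvalues $z_j=a_j$, with $q=\sqrt2$ and $W_0$ orthogonal. Hence one complex contraction and one eigendecomposition recover all components under noise of Frobenius norm $\gamma\sqrt\delta/\Lambda^2$. Other algorithms tolerate more noise in this special case \cite{MSS}.
\end{example}

\begin{remark}
Rounding errors in step 3 depend on $\mu$ and are not covered by Theorem \ref{th:main}. Their effect on pencil-based algorithms is the subject of \cite{BBV}.
\end{remark}

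\subsection{A martingale for the small denominators}\label{sec:pot}
To first order, $Y_{ij}=-\langle E_{ij},\mu\rangle/\langle z_i-z_j,\mu\rangle$. The integral of $|x|^{-2}$ diverges only logarithmically at $0\in\C$, which explains the factor $\sqrt{\log M}$. However, the noise allowed by \eqref{eq:small} can move an eigenvalue past many others. The true denominators are thus nonlinear functions of $\mu$, and they are correlated with the numerators. We deal with this by revealing $\mu$ one scale at a time.

Fix an integer $K\geq1$, and put $s_k:=2^{-k}$ and $\eta:=s_K$. Let $h_1,\ldots,h_{K+1}$ be independent standard complex Gaussian vectors in $\C^d$, and set
\begin{equation*}
g_k:=\sum_{i=1}^k\sqrt{s_i}\,h_i\quad(0\leq k\leq K),\qquad g:=g_K+\sqrt\eta\,h_{K+1}.
\end{equation*}
Then $g-g_k$ has covariance $s_k\,\id$. In particular, $g$ is standard Gaussian and we may take $\mu=g/\|g\|$. Let $\E_k$ denote the expectation with $h_1,\ldots,h_k$ held fixed. At stage $k$ we use the Hilbert norms
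\begin{equation*}
|a|_k^2:=\frac{\E_k|\langle a,g\rangle|^2}{s_k}=\|a\|^2+\frac{|\langle a,g_k\rangle|^2}{s_k},\qquad |B|_k^2:=\sum_{i,j}|B_{ij}|_k^2 .
\end{equation*}
They satisfy $\|B\|_F\leq|B|_k$ and $|XBX'|_k\leq\|X\||B|_k\|X'\|$ for ordinary matrices $X,X'$.

For $a,z\in\C^d$ with $z\neq0$, let $\hat z:=z/\|z\|$ and $a_z:=a-\langle a,\hat z\rangle\hat z$, and define
\begin{equation*}
\chi_k(z):=\E_k\frac1{|\langle\hat z,g\rangle|^2+\eta},\qquad
\psi_k(a,z):=\|a_z\|^2+\E_k\frac{|\langle a_z,g\rangle|^2}{|\langle\hat z,g\rangle|^2+\eta}.
\end{equation*}
The map $a\mapsto\psi_k(a,z)^{1/2}$ is a seminorm that vanishes on $\C z$. For a tuple $B$ with distinct diagonal entries, put
\begin{equation*}
\Gamma_k(B):=\sum_{i\neq j}\chi_k(B_{ii}-B_{jj}),\qquad\Psi_k(B):=\sum_{i\neq j}\psi_k(B_{ij},B_{ii}-B_{jj}).
\end{equation*}
If $B$ depends only on $h_1,\ldots,h_{k-1}$, then the definitions give
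\begin{equation}\label{eq:mart}
\E_{k-1}\Gamma_k(B)=\Gamma_{k-1}(B),\quad\E_{k-1}\Psi_k(B)=\Psi_{k-1}(B),\quad\E_{k-1}|B|_k^2=2|B|_{k-1}^2 .
\end{equation}

\begin{lemma}\label{le:pot}
Let $0\leq k\leq K$.
\begin{enumerate}
\item[(a)] We have $\chi_0(z)\leq CK$ and $\frac12\min_{x\in\C}|a+xz|_k^2\leq\psi_k(a,z)\leq CK|a|_k^2$.
\item[(b)] If $|z'-z|_k\leq\theta\|z\|$ with $\theta\leq1/(8K)$, then $\chi_k(z')\leq(1+CK\theta)\chi_k(z)$ and
\begin{equation*}
\psi_k(a,z')^{1/2}\leq(1+CK\theta)\,\psi_k(a,z)^{1/2}+C\sqrt K\,\theta\|a\|.
\end{equation*}
\end{enumerate}
\end{lemma}

\begin{proof}
Put $y:=\langle\hat z,g_k\rangle/\sqrt{s_k}$, $r:=|\hat z|_k^2=1+|y|^2$, and $\tau:=\eta/s_k\in[2^{-K},1]$. Let $\xi$ be a standard complex Gaussian. From $1/x=\int_0^\infty\e^{-tx}dt$ we obtain
\begin{equation*}
s_k\chi_k(z)=\E\frac1{|y+\xi|^2+\tau}=\int_0^\infty\frac{\e^{-\tau t}}{1+t}\exp\Big(-\frac{t(r-1)}{1+t}\Big)dt=:\phi(r).
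\end{equation*}
Jensen's inequality gives $\phi(r)\geq1/(r+\tau)$. For $u=t/(1+t)$ we have $(1+ur)\e^{-u(r-1)}\leq2\e\cdot\e^{-ur/2}$, so that
\begin{equation*}
\phi(r)+r|\phi'(r)|\leq2\e\int_0^1\e^{-tr/4}dt+2\e\cdot\e^{-r/4}\int_1^\infty\frac{\e^{-\tau t}}t\,dt .
\end{equation*}
The last integral is at most $K+1$. Hence, for all $r\geq1$,
\begin{equation}\label{eq:phi}
\phi(r)\geq\frac1{2r},\qquad\phi(r)+r|\phi'(r)|\leq\frac{CK}r .
\end{equation}
Since $a_z\perp z$, the variables $\langle a_z,g\rangle$ and $\langle\hat z,g\rangle$ are independent under $\E_k$. Therefore
\begin{equation}\label{eq:fact}
\psi_k(a,z)=\|a_z\|^2+\phi(r)|a_z|_k^2 .
\end{equation}

(a) The upper bounds follow from \eqref{eq:phi}, \eqref{eq:fact}, and $|a_z|_k\leq2\sqrt r|a|_k$. For the lower bound, put $b:=\langle a_z,g_k\rangle/\sqrt{s_k}$. Then
\begin{equation*}
\min_x|a+xz|_k^2=\|a_z\|^2+\min_x\big(|x|^2+|b+xy|^2\big)=\|a_z\|^2+\frac{|b|^2}r\leq2\psi_k(a,z).
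\end{equation*}

(b) The identity $\|z'\|(\hat z'-\hat z)=(z'-z)+(\|z\|-\|z'\|)\hat z$ yields
\begin{equation*}
\|\hat z'-\hat z\|\leq3\theta,\qquad|\hat z'-\hat z|_k\leq3\theta\sqrt r .
\end{equation*}
Thus $r':=|\hat z'|_k^2$ satisfies $|\log(r'/r)|\leq C\theta$. By \eqref{eq:phi}, $\log\phi$ is $CK$-Lipschitz as a function of $\log r$. So $\phi(r')\leq(1+CK\theta)\phi(r)$, which is the claim on $\chi_k$. Next,
\begin{equation*}
a_{z'}-a_z=\langle a,\hat z-\hat z'\rangle\hat z+\langle a,\hat z'\rangle(\hat z-\hat z')
\end{equation*}
gives $\|a_{z'}-a_z\|\leq6\theta\|a\|$ and $|a_{z'}-a_z|_k\leq6\theta\sqrt r\|a\|$. The claim on $\psi_k$ now follows from \eqref{eq:fact}, the triangle inequality, and $r\phi(r)\leq CK$.
\end{proof}

\subsection{Newton iteration along the martingale}\label{sec:newton}
After each increment $h_k$ we perform one Newton step. These steps serve the analysis only and are not part of the algorithm. Their key property is that they increase $\Psi_k^{1/2}$ only by a quadratic term.

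\begin{lemma}\label{le:newton}
There is an absolute constant $C_1$ such that the following holds. Let $B$ be a tuple whose diagonal entries have mutual distance at least $1/2$. Suppose that
\begin{equation*}
\alpha:=|\off B|_k\leq\frac1{16\sqrt K},\qquad p:=\Psi_k(B)^{1/2}\leq\frac1{\sqrt K},
\end{equation*}
and put $p':=p+C_1\sqrt K\alpha^2$. Then there is a matrix $X$, depending measurably on $B$ and $g_k$, such that $\|X\|_F\leq2\alpha$ and $B':=(\id+X)^{-1}B(\id+X)$ satisfies
\begin{gather*}
\Psi_k(B')^{1/2}\leq p',\qquad|\off B'|_k\leq2p',\\
\|\diag B'-\diag B\|_F\leq8\alpha^2,\qquad\Gamma_k(B')\leq(1+CK\alpha^2)\Gamma_k(B).
\end{gather*}
\end{lemma}

\begin{proof}
Write $\Delta:=\diag B$ and $H:=\off B$. Let $X_{ii}:=0$, and for $i\neq j$ let $X_{ij}$ minimize $|H_{ij}+X_{ij}(B_{ii}-B_{jj})|_k$. This is an orthogonal projection. Hence $\|X\|_F\leq2\alpha$, and $F:=H+\Delta X-X\Delta$ satisfies $|F|_k\leq\alpha$. Lemma \ref{le:pot}(a) also gives $|F|_k\leq\sqrt2p$. Since $B(\id+X)=(\id+X)\Delta+F+HX$, we obtain
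\begin{equation*}
B'=\Delta+F+R,\qquad R:=(\id+X)^{-1}(HX-XF),\qquad|R|_k\leq8\alpha^2 .
\end{equation*}
As $\diag F=0$, the bounds on $\diag B'$ and $\off B'$ follow, provided $C_1\geq4$.

The vector $F_{ij}-H_{ij}$ is a multiple of $B_{ii}-B_{jj}$, so that $\Psi_k(\Delta+F)=p^2$. The triangle inequality and Lemma \ref{le:pot}(a) then give
\begin{equation*}
\Psi_k(\Delta+\off B')^{1/2}\leq p+C\sqrt K\alpha^2 .
\end{equation*}
Adding $\diag R$ changes each difference of diagonal entries by at most $12\alpha^2$ in the norm $|\cdot|_k$. So Lemma \ref{le:pot}(b) applies with $\theta=24\alpha^2\leq1/(8K)$. It yields the bound on $\Gamma_k(B')$ and
\begin{equation*}
\Psi_k(B')^{1/2}\leq(1+CK\alpha^2)(p+C\sqrt K\alpha^2)+C\sqrt K\alpha^2\|\off B'\|_F .
\end{equation*}
Each of $\sqrt Kp$, $K\alpha^2$, and $\|\off B'\|_F$ is at most $1$. Thus the right-hand side is at most $p'$ for a suitable $C_1$.
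\end{proof}

At the finest scale, the classical gap argument finishes the diagonalization. We need it in the following form.

\begin{lemma}\label{le:gap}
Let $\Delta\in\C^{M\times M}$ be diagonal with entries at mutual distance at least $\omega>0$. Let $H\in\C^{M\times M}$ satisfy $\diag H=0$ and $\|H\|_F\leq\omega/4$. Then $\Delta+H$ has distinct eigenvalues and is diagonalized by a matrix $\id+X$ with $\diag X=0$ and $\|\Delta X-X\Delta\|_F\leq2\|H\|_F$.
\end{lemma}

\begin{proof}
The matrices $X$ with the last two properties form a compact convex set, on which $\|X\|_F\leq1/2$. Map $X$ to the solution $X'$ of
\begin{equation*}
\Delta X'-X'\Delta=X\diag(HX)-\off(HX)-H,\qquad\diag X'=0 .
\end{equation*}
The right-hand side has Frobenius norm at most $\frac74\|H\|_F$, so Brouwer's theorem provides a fixed point. It satisfies $(\Delta+H)(\id+X)=(\id+X)(\Delta+\diag(HX))$, and the entries of $\diag(HX)$ have modulus at most $\omega/8$.
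\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
We may assume $W_0=\id$ and $q=1$. Let $K:=\lceil C_0\Lambda\rceil$, where the absolute constant $C_0$ is fixed in Step 3. By Lemma \ref{le:pot}(a), there is an absolute constant $C_2\geq1$ such that $p_0:=C_2\sqrt K\epsilon$ satisfies $\Psi_0(S)\leq p_0^2$. Put
\begin{equation*}
\beta:=8p_0/\sqrt\delta .
\end{equation*}
By \eqref{eq:small}, a small choice of $\gamma$ makes $K^{3/2}\beta$ smaller than any prescribed absolute constant. All smallness requirements below follow from this.

\emph{Step 1: the iteration.} We construct events $\Omega_0\supset\cdots\supset\Omega_K$ and, on $\Omega_k$, a tuple $B^{(k)}$ and a number $p_k$. They depend only on $h_1,\ldots,h_k$ and satisfy
\begin{equation}\label{eq:inv}
\Psi_k(B^{(k)})\leq p_k^2,\qquad|\off B^{(k)}|_k\leq2p_k,\qquad\|\diag B^{(k)}-D\|_F\leq2\beta\leq\tfrac14 .
\end{equation}
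Let $\Omega_0$ be the sure event and $B^{(0)}:=S$. On $\Omega_{k-1}$ define
\begin{equation*}
\alpha_k:=|\off B^{(k-1)}|_k,\qquad P_k:=\Psi_k(B^{(k-1)}),
\end{equation*}
and let
\begin{equation*}
\Omega_k:=\Omega_{k-1}\cap\{P_k\leq\beta^2\}\cap\{\alpha_1^2+\cdots+\alpha_k^2\leq K\beta^2\}.
\end{equation*}
On $\Omega_k$, Lemma \ref{le:newton} applies to $B^{(k-1)}$. It provides $X_k$, the tuple $B^{(k)}$, and $p_k:=\sqrt{P_k}+C_1\sqrt K\alpha_k^2$. The diagonal of $B^{(k)}$ differs from $D$ by at most $\epsilon+8K\beta^2\leq2\beta$, so \eqref{eq:inv} holds. Since $C_1\sqrt K\alpha_k^2\leq C_1K^{3/2}\beta^2\leq\beta$, we also have
\begin{equation}\label{eq:pk}
p_k\leq2\beta,\qquad p_k^2\leq P_k+3C_1\sqrt K\beta\,\alpha_k^2\qquad\text{on }\Omega_k .
\end{equation}

\emph{Step 2: the iteration rarely stops.} By \eqref{eq:mart} and \eqref{eq:inv},
\begin{equation}\label{eq:cond}
\E_{k-1}P_k\leq p_{k-1}^2,\qquad\E_{k-1}\alpha_k^2\leq8p_{k-1}^2\qquad\text{on }\Omega_{k-1}.
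\end{equation}
Put $m_k:=\E[p_k^2\mathbf 1_{\Omega_k}]$ and $r_k:=\E[P_k\mathbf 1_{\Omega_{k-1}\setminus\Omega_k}]$. Then \eqref{eq:pk} and \eqref{eq:cond} give
\begin{equation*}
m_k+r_k\leq(1+24C_1\sqrt K\beta)\,m_{k-1}\leq\Big(1+\frac1{2K}\Big)m_{k-1}.
\end{equation*}
By induction, $m_k+r_1+\cdots+r_k\leq(1+\frac1{2K})^kp_0^2\leq2p_0^2$ for $k\leq K$. We apply Markov's inequality to each of the two reasons for stopping and obtain
\begin{equation*}
\mathbb P(\Omega_K^c)\leq\frac1{\beta^2}\sum_{k=1}^Kr_k+\frac1{K\beta^2}\sum_{k=1}^K8m_{k-1}\leq\frac{18p_0^2}{\beta^2}.
\end{equation*}

\emph{Step 3: the finest scale.} On $\Omega_K$ write $\Delta:=\diag B^{(K)}$ and $H:=\off B^{(K)}$. We want
\begin{equation}\label{eq:last}
\|H(g)\|_F\leq\beta\sqrt\eta,\qquad|\langle\Delta_{ii}-\Delta_{jj},g\rangle|\geq\sqrt\eta\,\|\Delta_{ii}-\Delta_{jj}\|\quad\text{for all }i\neq j .
\end{equation}
We have $\E_K\|H(g)\|_F^2=\eta|H|_K^2\leq4\eta p_K^2$. So the first inequality fails on a part of $\Omega_K$ of probability at most $8p_0^2/\beta^2$.

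In each Newton step, $\Gamma_k$ grows by a factor of at most $1+CK^2\beta^2\leq1+1/K$. Together with \eqref{eq:mart} and Lemma \ref{le:pot}(a), this gives
\begin{equation*}
\E[\Gamma_K(B^{(K)})\mathbf 1_{\Omega_K}]\leq\e\,\Gamma_0(S)\leq CM^2K .
\end{equation*}
If the second inequality in \eqref{eq:last} fails, one of the integrands in $\Gamma_K(B^{(K)})$ exceeds $1/(2\eta)$. This happens on a part of $\Omega_K$ of probability at most $CM^2K2^{-K}$. We fix $C_0$ so that this number is at most $\delta/2$. Altogether, $\Omega_K$ and \eqref{eq:last} hold except with probability $26\delta/64+\delta/2\leq\delta$.

\emph{Step 4: the error bounds.} On this event, Lemma \ref{le:gap} applies to $\Delta(g)+H(g)$ with $\omega=\sqrt\eta/2$. By \eqref{eq:last}, the resulting matrix $X$ satisfies
\begin{equation*}
\|\Delta X-X\Delta\|_F\leq\eta^{-1/2}\|\Delta(g)X-X\Delta(g)\|_F\leq2\beta,\qquad\|X\|_F\leq4\beta .
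\end{equation*}
Thus $C_\mu=S(g)/\|g\|$ has distinct eigenvalues and is diagonalized by
\begin{equation*}
V:=(\id+X_1)\cdots(\id+X_K)(\id+X).
\end{equation*}
The Cauchy--Schwarz inequality gives $\sum_k\|X_k\|_F\leq2K\beta$, so that $\|V-\id\|\leq1/3$. Moreover,
\begin{equation*}
V^{-1}SV=\Delta+(\id+X)^{-1}(H+\Delta X-X\Delta+HX)
\end{equation*}
and $\|H\|_F\leq4\beta$ imply $\|V^{-1}SV-D\|_F\leq18\beta$.

Let $W=\id+Y:=V(\diag V)^{-1}$. Both $\|W\|$ and the condition number of $\diag V$ are at most $2$. Hence $G:=W^{-1}SW-D$ satisfies $\|G\|_F\leq36\beta$. The identity $(D+E)W=W(D+G)$ reads
\begin{equation*}
DY-YD=WG-EW .
\end{equation*}
Its off-diagonal part gives $\|Y\|_F\leq2(\|G\|_F+\epsilon)\leq74\beta$, which proves \eqref{eq:vec}. Its diagonal part gives $G_{jj}-E_{jj}=(EY-YG)_{jj}$, and therefore
\begin{equation*}
\sum_j\|G_{jj}-E_{jj}\|\leq\|Y\|_F(\epsilon+\|G\|_F)\leq C\beta^2 .
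\end{equation*}
Since $G_{jj}=\tilde z_j-z_j$, this is \eqref{eq:val}.
\end{proof}

\subsection{Lower bounds}\label{sec:sharp}
Two matrices suffice for the lower bounds. For $\delta\in(0,1]$, let $\mathcal B_\delta$ be the set of unit vectors $\mu\in\C^2$ with $|\mu_1|^2\leq\delta|\mu_2|^2$ or $|\mu_2|^2\leq\delta|\mu_1|^2$. Since $|\mu_1|^2$ is uniformly distributed on $[0,1]$, this set has probability $2\delta/(1+\delta)\geq\delta$. Note that $\mathcal B_1$ is the whole sphere. We say that $\mu$ \emph{fails} if $C_\mu$ has a multiple eigenvalue, or if some output $\tilde z_j$ has distance more than $q/5$ from all of $z_1,\ldots,z_M$.

\begin{proposition}\label{pr:lower}
Let $\delta\in(0,1]$. For each of the following statements there are instances of \eqref{eq:model} with $d=2$, $q=1$, $W_0=\id$, and arbitrarily large $M$ for which it holds.
\begin{enumerate}
\item[(i)] The level $\epsilon>0$ is prescribed, and for every $\mu\in\mathcal B_\delta$ for which $C_\mu$ has distinct eigenvalues,
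\begin{equation*}
\|W^{-1}SW-D\|_F\geq\|Y\|_F\geq C^{-1}\sqrt{\log(M)/\delta}\;\epsilon .
\end{equation*}
\item[(ii)] We have $\epsilon\leq6\sqrt\delta$ and $\|E_1\|,\|E_2\|\leq6\sqrt{\delta/M}$, and every $\mu\in\mathcal B_\delta$ fails.
\item[(iii)] The matrices $S_1,S_2$ are real symmetric, $\epsilon\leq12/\sqrt M$, and every real $\mu$ fails.
\end{enumerate}
\end{proposition}

By (i), the bound \eqref{eq:vec} is sharp for $\delta\geq1/M$, and even the best $\mu$ loses $\sqrt{\log M}$. By (ii), condition \eqref{eq:small} is sharp up to the factor $\Lambda^2$, and the Frobenius norm cannot be replaced by the spectral norm. By (iii), complex coefficients are needed even for real symmetric input.

\begin{proof}
Let $\mathcal G\subset\{\tau\in\C:|\tau|\leq\sqrt2\}$ be finite with $0\in\mathcal G$. For each $\tau\in\mathcal G$, put $u:=(1,-\tau)$ and form the block
\begin{equation*}
\begin{pmatrix}u/2&(0,\alpha)\\(0,\alpha')&-u/2\end{pmatrix}
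\end{equation*}
with entries in $\C^2$. Form a second block by exchanging the two coordinates in every entry. Enumerate all blocks, add $(10j,10j)$ to the diagonal entries of the $j$-th one, and let $S$ be their direct sum. With $D=\diag S$ and $E=\off S$ we have $M=4\#\mathcal G$ and $q=1$.

By symmetry, it suffices to consider $|\zeta|\leq\sqrt\delta$, where $\zeta:=\overline\mu_1/\overline\mu_2$. Up to a shift and the factor $\overline\mu_2$, the block of $C_\mu$ belonging to $\tau$ is
\begin{equation*}
H=\begin{pmatrix}x/2&\alpha\\\alpha'&-x/2\end{pmatrix},\qquad x:=\zeta-\tau .
\end{equation*}
For (i) and (ii), let $m\geq1$, $h:=\sqrt\delta/m$, and $\mathcal G:=\{h(a+\mathrm ib):a,b\in\Z,\ |a|,|b|\leq m\}$. Then $M\leq36m^2$, and some $\tau_0\in\mathcal G$ has $|\zeta-\tau_0|\leq h$.

(i) Take $\alpha'=0$ and $\alpha^2=2\epsilon^2/M$. The block of $Y$ has the single nonzero entry $-\alpha/x$. This is also the first coordinate of the corresponding entry of $W^{-1}SW$. For a suitable choice of signs, $\mathcal G$ contains $\tau_0+h(\pm a\pm\mathrm ib)$ for all $1\leq a,b\leq m$. Hence
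\begin{equation*}
\|Y\|_F^2\geq\sum_{\tau\in\mathcal G}\frac{\alpha^2}{|\zeta-\tau|^2}\geq\frac{\alpha^2}{4h^2}\sum_{a,b=1}^m\frac1{a^2+b^2}\geq\frac{\epsilon^2\log M}{C\delta}.
\end{equation*}

(ii) Take $\alpha=\alpha'=h$. Then $\|E\|_F=h\sqrt M\leq6\sqrt\delta$ and $\|E_\ell\|=h$. The spectral projectors of $H$ are $\frac12\id\pm H/\sqrt{x^2+4h^2}$, and each output is the trace of a projector times $S$. Relative to the shift of the block, the two outputs therefore have first coordinates $\pm x/(2\sqrt{x^2+4h^2})$. For $\tau=\tau_0$ these have modulus at most $1/(2\sqrt3)<0.3$, whereas the true values are $\pm1/2$.

(iii) Repeat the argument of (ii) with $\delta=1$ and the real grid $\mathcal G=\{a/m:a\in\Z,\ |a|\leq m\}$. Now $M\leq12m$, so $\|E\|_F=\sqrt M/m\leq12/\sqrt M$.
\end{proof}

\section{Application to exponential sums and microscopy}\label{sec:appl}

\subsection{Reconstruction from noisy samples}
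Let $t_1,\ldots,t_M\in[0,1)^d$ be distinct, $z_j:=(\e^{-2\pi\mathrm it_{j,\ell}})_{\ell=1}^d$, and
\begin{equation*}
f(k)=\sum_{j=1}^Mc_jz_j^k,\qquad c_{\min}:=\min_j|c_j|>0 .
\end{equation*}
We assume that $M\geq2$ is known. The data are $\tilde f=f+\nu$ on $I:=\{-n,\ldots,n+1\}^d$, where the noise $\nu$ is arbitrary subject to
\begin{equation*}
\frac1{\#I}\sum_{k\in I}|\nu(k)|^2\leq\sigma^2 .
\end{equation*}
We build the pencil of \cite{EKPR} with one change, namely a window that localizes the underlying kernel, as in \cite{KP}. On $I_n:=\{0,\ldots,n\}^d$ let
\begin{equation*}
w(k):=\prod_{\ell=1}^d\sqrt{\frac2{n+2}}\,\sin\frac{\pi(k_\ell+1)}{n+2},
\end{equation*}
and, with the unit vectors $e_\ell$, define
\begin{equation*}
T:=\big(w(k)\tilde f(k-l)w(l)\big)_{k,l\in I_n},\qquad T_\ell:=\big(w(k)\tilde f(k-l+e_\ell)w(l)\big)_{k,l\in I_n}.
\end{equation*}
Let $U\Sigma V^*$ be the singular value decomposition of $T$, truncated to the $M$ largest singular values. We apply Algorithm \ref{alg} to
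\begin{equation}\label{eq:S}
S_\ell:=U^*T_\ell V\Sigma^{-1},\qquad\ell=1,\ldots,d .
\end{equation}

\begin{thm}\label{th:prony}
There is a constant $K_d$, depending only on $d$, such that the following holds for $\delta\in(0,1]$. If
\begin{equation*}
nq\geq K_d\qquad\text{and}\qquad\frac\sigma{c_{\min}}\leq\frac1{K_d}\min\Big\{1,\frac{\delta\,nq}{\log^2(2M/\delta)}\Big\},
\end{equation*}
then, with probability at least $1-\delta$, the suitably ordered output of Algorithm \ref{alg} for the input \eqref{eq:S} satisfies
\begin{equation*}
\Big(\sum_{j=1}^M\|\tilde z_j-z_j\|^2\Big)^{1/2}\leq K_d\,\frac{\sigma}{n\,c_{\min}} .
\end{equation*}
\end{thm}

The error bound depends neither on $M$, which may be of order $n^d$, nor on the largest coefficient. No method has a better rate: if $|c_j|=c_{\min}$, moving one coordinate of $t_j$ by $\sigma/(2\pi(n+1)c_{\min})$ changes every sample by at most $\sigma$. Noise of level $\sigma=c_{\min}$ can erase this node altogether. For fixed $\delta$, the admissible noise is therefore optimal up to a factor $\log^2M$, and up to a constant once $nq\geq\log^2M$.

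\begin{example}
In the microscopy model of \cite{EKPR}, the image is the periodization of $\sum_jc_j\varphi(\cdot-t_j)$ with $\varphi=\e^{-b\|\cdot\|^2}$, and $f$ is obtained by dividing its Fourier coefficients by $\mathcal F(\varphi)(k)=(\pi/b)^{d/2}\e^{-\pi^2\|k\|^2/b}$. Let $b\geq1$ and $n=\lceil\sqrt b\rceil$, and add an error $\varepsilon\in L^2([0,1)^d)$ to the image. By Parseval's identity, $\sigma/c_{\min}$ is bounded by a $d$-dependent multiple of $\kappa:=\|\varepsilon\|_{L^2}/(c_{\min}\|\varphi\|_{L^2})$. Suppose that the markers are sufficiently many widths $b^{-1/2}$ apart on the torus and that $\kappa\log^2M$ is sufficiently small. Then, with probability $0.99$, all markers are located with a total error of $O(\kappa)$ widths.
\end{example}

\subsection{Perturbation of the windowed pencil}
In this subsection $\lesssim$ hides constants that depend only on $d$. We extend $w$, $\nu$, and all matrices by zero to the index set $\Z^d$. Fix $\ell$, let $L$ be the unitary shift $(Lx)(k):=x(k+e_\ell)$, and put $P:=(w(k)z_j^k)_{k,j}$.

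\begin{lemma}\label{le:P}
If $nq$ exceeds a constant depending only on $d$, then $\|P^*P-\id\|\leq1/2$ and $\|LP-PD_\ell\|\lesssim1/n$.
\end{lemma}

\begin{proof}
The squared univariate window sums to one, and its second differences have $\ell^1$-norm at most $C/n^2$. Let $s$ be the representative of $t_j-t_i$ in $[-\frac12,\frac12)^d$. Summation by parts gives
\begin{equation*}
(P^*P)_{ii}=1,\qquad|(P^*P)_{ij}|\leq\prod_{a=1}^d\min\Big\{1,\frac C{(ns_a)^2}\Big\}.
\end{equation*}
For fixed $i$, these points $s$ have mutual distance at least $\rho:=q/(2\pi\sqrt d)$ in the maximum norm. Each cube $\rho(m+[-\frac12,\frac12)^d)$, $m\in\Z^d$, thus contains at most one of them. So the off-diagonal row sums are at most $(1+C/(n\rho)^2)^d-1\leq1/2$, which proves the first claim.

Next, $LP-PD_\ell=\big((Lw-w)(k)z_j^k\big)_{k,j}D_\ell$. The function $Lw-w$ is supported in $\{-1,\ldots,n\}^d$ and has modulus $\lesssim n^{-1-d/2}$. Let $w'$ be the window for $3n+4$ in place of $n$, translated by $-(n+2)$ in each coordinate. Then $|Lw-w|\lesssim w'/n$ pointwise. The second claim follows from the first one, applied to $w'$.
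\end{proof}

\begin{proof}[Proof of Theorem \ref{th:prony}]
We may assume $c_{\min}=1$. It suffices to show that \eqref{eq:S} has the form \eqref{eq:model} with $\epsilon\lesssim\sigma/n$. Indeed, for large $K_d$ the hypotheses then imply \eqref{eq:small} and $\Lambda\epsilon\leq\delta q$, and \eqref{eq:val} gives the assertion. Since $q\leq2\sqrt d$, we may also assume that $n$ is large.

Let $A$ be the diagonal matrix with entries $c_j$. Then
\begin{equation*}
T=PAP^*+N,\qquad T_\ell=PAD_\ell P^*+N_\ell,
\end{equation*}
where $N$ and $N_\ell$ are built from $\nu$ in place of $\tilde f$. We have $\|w\|_{\ell^2}=1$, $\|w\|_{\ell^\infty}\|\nu\|_{\ell^2}\leq2^d\sigma$, and $\|Lw-w\|_{\ell^2}\lesssim1/n$. The matrices $LN$ and $NL$ differ from $N_\ell$ only by a shift of the left or the right window. Hence
\begin{equation}\label{eq:N}
\|N\|_F\leq2^d\sigma\leq\frac1{100},\qquad\|N_\ell-LN\|_F+\|N_\ell-NL\|_F\lesssim\frac\sigma n .
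\end{equation}
Let $\Pi:=\id-UU^*$ and $\Pi':=\id-VV^*$. Lemma \ref{le:P} and Weyl's inequality give
\begin{equation}\label{eq:weyl}
\|\Sigma^{-1}\|\leq3,\qquad\Pi T=\Pi T\Pi'=T\Pi',\qquad\|\Pi T\|\leq\frac1{100}.
\end{equation}

We first show that the range of $U$ is almost invariant under $L$. Put
\begin{equation*}
Q:=L-(LP-PD_\ell)(P^*P)^{-1}P^* .
\end{equation*}
Then $QP=PD_\ell$ and $\|Q-L\|+\|Q^{-*}-L\|\lesssim1/n$. As $D_\ell$ is unitary and commutes with $A$, we have $Q(PAP^*)=(PAP^*)Q^{-*}$. By \eqref{eq:N},
\begin{equation*}
\|QT-TQ^{-*}\|=\|QN-NQ^{-*}\|\lesssim1/n .
\end{equation*}
Multiply by $\Pi$ from the left and by $V\Sigma^{-1}$ from the right. With \eqref{eq:weyl} this gives
\begin{equation*}
\|\Pi LU\|-\tfrac12\|\Pi'LV\|\lesssim1/n .
\end{equation*}
The same argument for $T^*$ gives this inequality with the two norms exchanged. Therefore
\begin{equation}\label{eq:almost}
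\|U^*L\Pi\|=\|\Pi LU\|\lesssim1/n .
\end{equation}
The equality holds because both norms equal $(1-\sigma_{\min}(U^*LU)^2)^{1/2}$.

From $\|\Pi PAP^*\|\leq1/50$ we get $\|\Pi P\|\leq1/25$. So $U^*P$ is regular, and $Z:=(U^*P)^{-1}U^*$ has norm at most $2$. The relations $ZP=\id$ and $U^*(\id-PZ)=0$ yield
\begin{equation*}
ZL-D_\ell Z=Z(LP-PD_\ell)Z+(U^*P)^{-1}U^*L\Pi(\id-PZ).
\end{equation*}
By Lemma \ref{le:P} and \eqref{eq:almost}, we conclude that $\|ZL-D_\ell Z\|\lesssim1/n$.

Finally, let $W_0:=U^*PA$, which does not depend on $\ell$. Then $W_0^{-1}U^*=A^{-1}Z$, and
\begin{equation*}
W_0^{-1}\Sigma V^*=P^*+A^{-1}ZN,\qquad W_0^{-1}U^*T_\ell=D_\ell P^*+A^{-1}ZN_\ell .
\end{equation*}
The first identity shows that $\|\Sigma^{-1}W_0\|\leq2$. The two identities together give
\begin{align*}
W_0^{-1}S_\ell W_0-D_\ell&=A^{-1}(ZN_\ell-D_\ell ZN)V\Sigma^{-1}W_0\\
&=A^{-1}\big(Z(N_\ell-LN)+(ZL-D_\ell Z)N\big)V\Sigma^{-1}W_0 .
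\end{align*}
By \eqref{eq:N}, the Frobenius norm of this matrix is $\lesssim\sigma/n$, as required.
\end{proof}

\section*{Conclusion}
For separated joint eigenvalues and noise that is independent of $\mu$, reducing simultaneous diagonalization to one complex random matrix costs only logarithmic factors in the Frobenius norm, although the eigenvalue gaps may be polynomially small. With a window, the resulting pencil method reconstructs well-separated exponential sums at the minimax rate. We have not determined the best power of the logarithm in \eqref{eq:small}, nor whether Theorem \ref{th:prony} holds without the window.

\end{document}
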